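# SUFFICIENT CONDITIONS AND A SHORT PROOF FOR THE CONSISTENCY OF A MIXTURE OF LMS FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short, complete proof that a performance-weighted mixture of small-step LMS predictors settles on the optimal order for stationary, variance-ergodic Gaussian data, in two settings. Under the independence assumption of classical LMS theory, nothing more is required. Without it, we require a bounded spectral density, and that either the largest order in the mixture strictly improves on the smaller ones or the process is autoregressive of an order in the mixture. The weights converge with probability 1 and exponentially fast. The proof needs neither learning curves nor a variance estimate for the accumulated error. We also show that, without independence, the small-step result can fail if the order condition is dropped, and that the spectral condition is necessary for the first-order filter, started at zero, to have bounded mean-square error (MSE).

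***Index Terms*—** Prediction, model mixture, LMS, consistency, ergodic theorem

## I. INTRODUCTION

In this paper, we revisit the consistency theorem of Kozat and Singer [1, Theorem 1] for the LMS-Bayesian algorithm. The algorithm runs LMS predictors of orders $k=1,\dots,m$ side by side. With $X_k(n)=[x(n-1),\dots,x(n-k)]^T$, step size $\mu>0$ and deterministic initial weights,

$$
\begin{aligned}
\hat x_k(n)&=\boldsymbol w_k^T(n-1)X_k(n),\qquad e_k(n)=x(n)-\hat x_k(n),\\
\boldsymbol w_k(n)&=\boldsymbol w_k(n-1)+\mu e_k(n)X_k(n).
\end{aligned}\tag{1}
$$

Given $c>0$ and the accumulated errors $l_k(n)=\sum_{i=1}^n e_k^2(i)$, its output is

$$
\hat x(n)=\sum_{k=1}^m u_k(n)\hat x_k(n),\qquad 
u_k(n)=\frac{\exp[-c\,l_k(n-1)]}{\sum_{j=1}^m\exp[-c\,l_j(n-1)]}.\tag{2}
$$

The theorem in [1] asserts that, for stationary, variance-ergodic Gaussian data and $\mu$ in a nontrivial interval, only the weight of the optimal order survives. We take the interval to be of the form $(0,\mu_0)$.

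Our proof replaces each filter by its stationary version. The ergodic theorem then gives the growth rate of $l_k(n)$, and squaring the update (1) ranks these rates.

The scope of the theorem needs care. The outline in [1] quotes textbook learning curves, which are derived by treating successive data vectors as independent. In that setting we prove the whole theorem, with almost sure convergence. The same proof applies to the actual, dependent data under the two further conditions in Theorem 1(B). For such data the unrestricted statement is false for small $\mu$, so some condition is unavoidable.

Section II reviews earlier work, and Section III states and proves the results. Section IV examines the two conditions.

## II. BACKGROUND

The weighting (2) was used with RLS predictors in [2] and carried over to LMS in [3], [4]. Steady-state analyses of several mixture rules appear in [5]. In [1], the authors apply Chebyshev's inequality to $l_p(n)-l_k(n)$. Its mean is taken from the transient theory in [6]. Its variance, which involves fourth-order moments of two filters at two times, is claimed to be $o(n^2)$ in a lemma stated without proof. We know of no published proof of that lemma, and we use neither it nor the transient theory.

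Our ingredients are known. The stationary solution of a random linear recursion is as in [7]. Contraction over blocks is the usual route to LMS stability with dependent data [8], [9]. Equating weight-error energies in steady state is the energy-conservation method of [10]. The idea that a fixed gain penalizes superfluous parameters in the accumulated prediction error goes back at least to [11]. Our contribution is to combine these into a short proof, in which the dependence between blocks is removed by the following general inequality [12, Theorem 1(i)]. Throughout, $|\cdot|$ is the Euclidean or operator norm, and $\|Y\|_s=(E|Y|^s)^{1/s}$.

**Gaussian Hölder inequality:** *Let finitely many jointly Gaussian vectors $Z_j$ each have covariance $C>0$, and let their joint covariance satisfy $\Sigma\le s\,\mathrm{diag}(C,\dots,C)$. Then, for measurable $f_j\ge0$,*

$$E\prod_j f_j(Z_j)\le\prod_j\|f_j(Z_j)\|_s.\tag{3}$$

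For completeness, here is a proof in the manner of [13]. By an affine change and truncation, assume that $EZ_j=0$, $C=I$, and each $f_j$ is bounded above and away from zero. Let $B=(B_j)$ be a Brownian motion with covariance $t\Sigma$. The martingales $M_j(t)=E[f_j^s(B_j(1))\mid B_j(t)]$ satisfy $dM_j=M_jh_j^TdB_j$ for some adapted $h=(h_j)$. By Itô's formula, the bounded process $P=\prod_jM_j^{1/s}$ has drift $P\,(h^T\Sigma h-s|h|^2)/(2s^2)\le0$. Thus $EP(1)\le P(0)$, which is (3).

We also use the classical fact that, for a stationary Gaussian process, variance ergodicity, ergodicity, and the absence of atoms in the spectral measure are equivalent [14]. If such a process has positive variance, then all its finite covariance matrices are positive definite, since a nonzero trigonometric polynomial has only finitely many zeros.

## III. CONVERGENCE RESULTS FOR THE MIXTURE

Let $\sigma_k^2$ be the minimum MSE of a fixed linear predictor of order $k\ge1$. Define

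$$q=\min\{k:\sigma_k^2=\sigma_m^2\},\qquad w=\min\{k:\sigma_j^2=\sigma_k^2\text{ for all }j\ge k\},$$

with $w=\infty$ if the second set is empty. Thus $q$ is the order of the best predictor with at most $m$ taps, and $w$ is the autoregressive order of the process. The limiting order in [1] can be read either as $q$ or as $\min(w,m)$. The two agree when $w\le m$ or $\sigma_m^2<\sigma_{m-1}^2$.

Step $n$ of (1) uses only the data vector $z(n)=[x(n),\dots,x(n-m)]^T$. The *independence assumption* replaces the $z(n)$ by independent vectors with the same distribution. In the formulas for step $n$, $x(n-i)$ then denotes the corresponding entry of $z(n)$.

**Theorem 1:** *Let $x(n)$ be a stationary, variance-ergodic Gaussian process of positive variance. Suppose that either*

*(A) the independence assumption is made, or*

*(B) the filters run on the process itself, which has a bounded spectral density and satisfies $q=\min(w,m)$.*

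*Then there is a $\mu_0>0$ such that, for all $0<\mu<\mu_0$, all $c>0$ and all $p\ne q$,*

$$u_p(n)\to0\quad\text{exponentially fast, with probability 1.}$$

For example, (B) covers every stable autoregression of order at most $m$. It also covers every stable ARMA process whose optimal order-$m$ predictor has a nonzero last tap.

Since $0\le u_p(n)\le1$, bounded convergence gives the following.

**Corollary:** *Under the conditions of Theorem 1, $E[u_p^t(n)]\to0$ for all $p\ne q$ and $t>0$.*

The MSE result of [1] follows in turn.

**Theorem 2:** *Under the conditions of Theorem 1, the limits below exist, and*

$$\lim_{n\to\infty}E\{[x(n)-\hat x(n)]^2\}=\min_{1\le p\le m}\lim_{n\to\infty}E[e_p^2(n)].$$

**Proof of Theorem 1:** In both cases $z(n)$, $n\in\mathbb Z$, is stationary, Gaussian and ergodic. Fix an order $k$ and omit it from the notation. Put $R=E[X(n)X^T(n)]>0$, let $a=R^{-1}E[x(n)X(n)]$ be the optimal predictor, and define

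$$\varepsilon(n)=x(n)-a^TX(n),\qquad g(n)=\varepsilon(n)X(n),\qquad v(n)=\boldsymbol w(n)-a.$$

Then $Eg(n)=0$, $e(n)=\varepsilon(n)-X^T(n)v(n-1)$, and

$$v(n)=v(n-1)+\mu e(n)X(n)=A(n)v(n-1)+\mu g(n),\tag{4}$$

where $A(n)=I-\mu X(n)X^T(n)$.

**Lemma:** *For all small $\mu$, the recursion (4) has a stationary solution $\bar v(n)$ that is a fixed function of $z(n),z(n-1),\dots$. Moreover, $\|v(n)-\bar v(n)\|_4\to0$ geometrically as $n\to\infty$, and $\|\bar v(0)\|_4\to0$ as $\mu\to0$.*

*Proof:* For a block length $N$, put

$$G=\sum_{n=1}^NX(n)X^T(n),\qquad\gamma_N=E\lambda_{\min}(G),\qquad\beta_N=\Big\|\sum_{n=1}^Ng(n)\Big\|_8 .$$

The ergodic theorem in $L^8$ gives $\gamma_N/N\to\lambda_{\min}(R)>0$ and $\beta_N/N\to0$. Fix $N$ with $\gamma_N>0$.

Inequality (3) applies to the data of successive blocks of $N$ steps, with an integer $s$ that does not depend on the number of blocks. In case (A), take $s=1$. In case (B), each block uses $N+m$ consecutive samples, with covariance $C>0$, and each sample occurs in at most $m+1$ blocks. If the spectral density with respect to $d\omega/2\pi$ is at most $S$, then $\Sigma\le(m+1)SI$. Hence any $s\ge(m+1)S/\lambda_{\min}(C)$ will do.

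Let $\Phi(n,i)=A(n)\cdots A(i+1)$, with $\Phi(n,n)=I$. Multiplying out,

$$\Phi^T(N,0)\Phi(N,0)=I-2\mu G+O(\mu^2),\quad\text{so}\quad|\Phi(N,0)|^2=1-2\mu\lambda_{\min}(G)+O(\mu^2).$$

For $\mu\le1$, the remainders are at most $\mu^2$ times a fixed polynomial in the block's data, which has all moments. Raising to the power $4s$ and taking expectations therefore gives

$$\rho:=\|\Phi(N,0)\|_{8s}=1-\mu\gamma_N+O(\mu^2),$$

so $\rho<1$ for small $\mu$. Split a long product into blocks and apply (3) to the eighth powers of their norms:

$$\|\Phi(i+jN,i)\|_8\le\rho^j,\qquad\|\Phi(n,i)\|_8\le K\rho^{\lfloor(n-i)/N\rfloor}.\tag{5}$$

Here $K=\max_{0\le t<N}\|\Phi(t,0)\|_{8s}$ accounts for an incomplete block.

By (5) and the Cauchy–Schwarz inequality, the series

$$\bar v(n)=\mu\sum_{i\le n}\Phi(n,i)g(i)\tag{6}$$

converges absolutely in $L^4$. It is stationary and solves (4). The same bounds show that

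$$v(n)-\bar v(n)=\Phi(n,0)v(0)-\mu\sum_{i\le0}\Phi(n,i)g(i)$$

decays geometrically in $L^4$.

Finally, group (6) into blocks as $\bar v(0)=\sum_{j\ge0}\Phi(0,-jN)b_j$. Each $b_j$ is distributed as

$$\mu\sum_{i=1}^N\Phi(N,i)g(i)=\mu\sum_{i=1}^Ng(i)+O(\mu^2).$$

By (5),

$$\|\bar v(0)\|_4\le\frac{\mu\beta_N+O(\mu^2)}{1-\rho}\longrightarrow\frac{\beta_N}{\gamma_N}\quad\text{as }\mu\to0.$$

The series (6) does not depend on $N$, and $\beta_N/\gamma_N\to0$. This proves the Lemma. □

*Growth of the accumulated error.* Let $\bar e(n)=\varepsilon(n)-X^T(n)\bar v(n-1)$ and $J_k=E[\bar e^2(n)]$. Hölder's inequality gives $\|X^Ty\|_3\le\|X\|_{12}\|y\|_4$. By the Lemma,

$$\|e(n)-\bar e(n)\|_3\to0\text{ geometrically in }n,\qquad\|\bar e-\varepsilon\|_3\to0\text{ as }\mu\to0.\tag{7}$$

Hence $\sum_n|e^2(n)-\bar e^2(n)|$ has finite mean and is finite almost surely. Birkhoff's ergodic theorem, applied to $\bar e^2(n)$, yields

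$$l_k(n)/n\to J_k\quad\text{with probability 1.}\tag{8}$$

*Energy balance.* Take mean squares in $\bar v(n)=\bar v(n-1)+\mu\bar e(n)X(n)$. The terms $E|\bar v|^2$ cancel by stationarity, and $X^T(n)\bar v(n-1)=\varepsilon(n)-\bar e(n)$. Dividing by $2\mu$ leaves

$$J_k=E[\bar e\,\varepsilon]+\frac\mu2E[\bar e^2|X|^2]=\sigma_k^2-E[g^T(n)\bar v(n-1)]+\frac\mu2E[\bar e^2|X|^2].\tag{9}$$

So far, the condition $q=\min(w,m)$ has not been used.

*Orders $p<q$.* By (7), $J_p-J_q\to\sigma_p^2-\sigma_q^2>0$ as $\mu\to0$.

*Orders $p>q$.* By uniqueness of orthogonal projections, all orders $q\le k\le m$ share the same residual $\varepsilon(n)$. For these orders $E[g(n)\mid z(n-1),z(n-2),\dots]=0$. In case (A), this is just $Eg(n)=0$. In case (B), $q<m$ forces $q=w$, so $E[\varepsilon(n)x(n-j)]=0$ for all $j\ge1$. Averaging over $j$ gives $E\varepsilon\cdot Ex=0$, and since $E\varepsilon$ is a multiple of $Ex$, we get $E\varepsilon=0$. By Gaussianity, $\varepsilon(n)$ is then independent of the past samples, which determine $X(n)$.

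The middle term on the right of (9) therefore vanishes for $k=p$ and $k=q$. By (7),

$$\lim_{\mu\to0}\frac{J_p-J_q}{\mu}=\frac12\sum_{i=q+1}^pE[\varepsilon^2(n)x^2(n-i)]>0,$$

because $\varepsilon(n)$ and $x(n-i)$ are nondegenerate Gaussian variables.

Thus there is a $\mu_0>0$ such that $J_p>J_q$ for all $p\ne q$ and $0<\mu<\mu_0$. By (2) and (8), with probability 1,

$$u_p(n+1)\le\exp\{-c[l_p(n)-l_q(n)]\}=\exp\{-cn[J_p-J_q+o(1)]\}.\qquad\square$$

**Proof of Theorem 2:** By (7), each $e_p(n)$ is bounded in $L^3$, and $E[e_p^2(n)]\to J_p$. By Hölder's inequality and the Corollary,

$$\|x(n)-\hat x(n)-e_q(n)\|_2\le\sum_{p\ne q}\|u_p(n)\|_6\,\|e_p(n)-e_q(n)\|_3\to0.$$

The MSE of the mixture therefore tends to $J_q=\min_pJ_p$. □

## IV. EXAMPLES AND LIMITATIONS

In this section, we examine the two conditions in (B). The filters run on the process itself. Nothing here is needed for the proofs above.

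The first example shows that, without the order condition, neither reading of the limiting order is correct in general. It exploits the known ability of LMS to outperform the fixed Wiener filter on correlated data [15].

**Proposition 1:** *Let $m=2$ and $x(n)=\sum_{i=0}^{L-1}\eta(n-3i)$, where $\eta$ is standard white Gaussian noise and $L\in\{2,3\}$. Then $q=1$ and $\min(w,m)=2$. For every sufficiently small $\mu$, with probability 1, $u_1(n)\to1$ if $L=2$, whereas $u_2(n)\to1$ if $L=3$.*

*Proof:* The covariance is $r(3j)=\max(L-|j|,0)$, and it vanishes at all other lags. Both optimal predictors are zero, so $\varepsilon=x$ and $q=1$. Since $r(3)\ne0$, we have $w\ge3$. The spectral density is bounded, so (7)–(9) hold.

The vector $g(n)$ has mean zero and is independent of $\bar v(n-3L)$. Also,

$$\bar v(n-1)-\bar v(n-3L)=\mu\sum_{j=1}^{3L-1}\bar e(n-j)X(n-j).$$

Hence (7) and (9) give

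$$J_k=L-\mu\sum_{j=1}^{3L-1}E[g^T(n)g(n-j)]+\frac\mu2E|g(n)|^2+o(\mu).$$

For $k\le2$ and $j\ge0$, the Gaussian fourth-moment formula gives

$$E[g^T(n)g(n-j)]=\sum_{i=1}^k[r^2(i)+r^2(j)+r(j+i)r(j-i)]=k\,r^2(j),$$

since neither $i$ nor $2i$ is a multiple of 3. Thus $J_k=2+k\mu+o(\mu)$ for $L=2$, and $J_k=3-k\mu/2+o(\mu)$ for $L=3$. The claim follows from (2) and (8). □

The second result shows that the spectral condition is already implicit in any analysis that, like [1], relies on convergent MSE curves. A related failure of stationary moments for persistent regressors is studied in [16].

**Proposition 2:** *Let $x(n)$ be stationary, variance-ergodic and Gaussian, and let $\boldsymbol w_1(0)=0$. If $\sup_nE[e_1^2(n)]<\infty$ for some $\mu>0$, then $x(n)$ has a bounded spectral density.*

*Proof:* By (1), $e_1(n+1)$ is a polynomial of degree $d=2n+1$ in the samples. For $n\ge1$, its only term of that degree is

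$$\pm\mu^n\,x(0)x(1)x(n)\prod_{t=1}^{n-1}x^2(t).$$

Write $x(t)=Ex+\int\exp(\mathrm it\omega)\,d\zeta(\omega)$, with spectral measure $F$. Take an interval $D\subset(0,\pi)$ of length at most $1/n$ with $F(D)>0$, and let $\xi$ be the complex conjugate of $\zeta(D)/\sqrt{F(D)}$. Since $D$ and $-D$ are disjoint, $\xi$ is a standard circular Gaussian variable, so $E\xi^2=0$ and $E|\xi|^{2d}=d!$. For $0\le t\le n$,

$$|E[x(t)\xi]|^2=\frac1{F(D)}\Big|\int_D\exp(\mathrm it\omega)\,dF\Big|^2\ge\cos^2(1/2)\,F(D)\ge\frac{F(D)}2.$$

In the Gaussian pairing formula for $E[e_1(n+1)\xi^d]$, every copy of $\xi$ must be paired with a sample. Only the top-degree term contributes, and it does so through $d!$ equal pairings. The Cauchy–Schwarz inequality and $d!\ge(d/3)^d$ give

$$E[e_1^2(n+1)]\ge\mu^{2n}\,d!\,\Big[\frac{F(D)}2\Big]^d\ge\frac1\mu\Big[\frac{\mu nF(D)}3\Big]^d.$$

A bounded MSE thus bounds $nF(D)$ uniformly in $n$ and $D$. Since $F$ is symmetric and has no atoms, it has a bounded density. □

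Two questions remain outside these results. Proposition 1 does not address intervals of step sizes bounded away from zero. Proposition 2 concerns the MSE only: for dependent data without a bounded spectral density, we do not determine the limit of the mixture weights.

## V. CONCLUSION

In this paper, we derived the small-step consistency of the LMS-Bayesian mixture from one stability lemma, the ergodic theorem and an energy balance. Under the independence assumption, the proof covers every nondegenerate stationary, variance-ergodic Gaussian process. Without that assumption, it covers those with a bounded spectral density and $q=\min(w,m)$. The first condition is needed for the first-order filter, started at zero, to have bounded MSE, and the second cannot be omitted.
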